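# Optimal Lottery Pricing for a Unit-Demand Buyer with Independent Two-Point Values Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers lotteries over items to one unit-demand buyer. The item values are independent, and each is either low or high. In this setting optimal item prices can be found in polynomial time, and they are optimal among all mechanisms if the high values coincide. We prove that deciding whether the optimal revenue from lotteries reaches a given threshold is EXP-complete under polynomial-time Turing reductions, even if there are at most eight distinct high values. For some $c>0$, no deterministic algorithm running in time $2^{|I|^c}$ on instances $I$ computes the optimal revenue, or the lottery that an optimal mechanism assigns to a given valuation. This bound is unconditional. A polynomial-time sampler for optimal mechanisms would imply $\mathrm{EXP}=\mathrm{AM}$, and polynomial-size circuits describing them would imply $\mathrm{EXP}\subseteq\mathrm{P/poly}$. Numbers are written in binary, and all results concern exact or exponentially accurate optimization.

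**Key words.** lottery pricing, unit-demand buyer, two-point distributions, EXP-completeness

**AMS subject classifications.** 68Q17, 91B26

## 1. Introduction

The best way to sell one item to one buyer is to post a price [Mye81]. With several items, a seller can do better by pricing lotteries, even if the buyer wants only one item and her values are independent [Tha04]. An optimal menu of lotteries solves a linear program with variables for every valuation. For a product distribution this program has exponential size. A multidimensional analogue of Myerson's theory would have to use independence to avoid solving it.

The first place to look for such a theory is the *two-point* case, in which each item has a low and a high value. Optimal item prices can then be computed in polynomial time [CDP+18]. Chen, Diakonikolas, Orfanou, Paparas, Sun, and Yannakakis [CDO+22] proved that item prices are optimal among all mechanisms when the high values are equal. They also gave a two-point instance that needs exponentially many lotteries, although each lottery in that instance is easy to compute. Their hardness theorem, based on a #P-hard problem, needs three values per item. Their work leaves two questions:

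- How hard is it to compute an optimal mechanism for two-point values?
- Does an optimal mechanism at least have a short description, however hard it is to find?

We show that a constant number of distinct high values already gives the linear program the full power of exponential time. Let $\mathcal C$ be the class of instances with independent two-point values and at most eight distinct high values. Values and probabilities are rationals written in binary, and $|I|$ is the bit length of an instance $I$.

**Theorem 1.1.** *Deciding whether the optimal revenue of $I\in\mathcal C$ is at least a given rational is* EXP*-complete under polynomial-time Turing reductions. There is a constant $c>0$ such that no deterministic algorithm decides it in time $O(2^{n^c})$ on inputs of length $n$.*

Thus, on the same instances, item pricing is in P and lottery pricing provably is not.

A seller might hope to run an optimal mechanism without knowing its revenue. Call a truthful, individually rational mechanism *$k$-accurate* if its revenue is within $2^{-k}$ of the optimum. Consider an algorithm whose input is an instance $I$, an integer $k$ in unary, and a valuation $\mathbf v$. It *evaluates optimal mechanisms* if, for each $I$ and $k$, there is a $k$-accurate mechanism whose allocation vector at every $\mathbf v$ it outputs to within $\ell_1$ distance $2^{-k}$. It *samples optimal mechanisms* if it instead outputs a random item, or no item, with these probabilities up to the same error.

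**Theorem 1.2.** *The following hold even for instances in $\mathcal C$.*

1. *For some $c>0$, no deterministic algorithm evaluates optimal mechanisms in time $O(2^{(|I|+k)^c})$.*
2. *If a randomized algorithm that always halts in polynomial time samples optimal mechanisms, then $\mathrm{EXP}=\mathrm{AM}$. In particular, the polynomial hierarchy collapses to its second level.*

The last theorem allows unlimited preprocessing of the instance.

**Theorem 1.3.** *There are instances $I_n\in\mathcal C$ and unary integers $k_n$, computable in time $\mathrm{poly}(n)$, with the following property. The allocation rules of some optimal mechanisms for the $I_n$ can be computed to within $\ell_1$ distance $2^{-k_n}$ by Boolean circuits of size $\mathrm{poly}(n)$ if and only if $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

### 1.1. Related work

The closest work is [CDO+22]. It rules out efficient implementation of optimal mechanisms for support size 3 unless $\mathrm P^{\mathrm{NP}}=\mathrm P^{\#\mathrm P}$. We know of no published computational hardness result for a unit-demand buyer with support size 2.

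For an additive buyer, #P-hardness is known for two-point values [DDT14, CMPY18] and for identically distributed values with large support [LLW26]. In the hard instances of [DDT14, CDO+22], the buyer's utility has an explicit formula once a single threshold is known. Those instances therefore do not obstruct short descriptions.

Approximation is easier. In our model, item prices earn a quarter of the optimal revenue [CMS15], and in fact a third [JL24]. There is also a quasi-polynomial-time approximation scheme [KSM+19]. For an additive buyer there is an efficient polynomial-time approximation scheme [LSX26].

We use several existing ideas. The plan of relaxing the linear program, analyzing the relaxation, and then restoring feasibility is from [DDT14, CDO+22]. The use of a rare auxiliary item to determine the lottery sold to the lowest valuation is from [CDO+22]. Our weighted sums of incentive constraints are dual flows in the sense of [CDW21]. Perturbing an instance with a stable optimum is also the strategy of [LLW26]. Our source of hardness is the theorem of Feige and Kilian on refereed games [FK97], together with the linear description of strategies in [KM92].

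### 1.2. Ideas behind the proofs

Identify a valuation with its set $S$ of low items. Suppose first that we could restrict the buyer to the family $H$ of $m$-element solutions of a subset-sum equation. The incentive constraints within $H$ give what we call a *cover program*. Such programs can express any succinctly described system of additions, and they are EXP-hard.

A product distribution, however, contains every set. Its other valuations vastly outweigh $H$, and an item has only three parameters with which to control them. Our main task is to make all these valuations irrelevant.

We arrange that three very rare valuations buy three lotteries, $A$, $B$, and $Z$. Every other valuation can buy them too, so they put a floor under its utility. The subset-sum weights enter $A$ and $B$ with opposite signs. Hence one of these two lotteries gives utility above a level $z_1$ at every $m$-set that misses the target, on either side. Lottery $Z$ gives utility $z_1$ when a rare *switch* item is high. Utility is monotone in the values, so the utility with the switch high is a ceiling on the utility with the switch low. Floor and ceiling coincide everywhere except on $H$ and on sets that are much less likely than its members. The choices left to the seller form the cover program.

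We must also make the seller want these particular lotteries. A second switch creates many ties among $A$, $B$, and $Z$. The ties encode an addition chain that determines every weight, and breaking any of them loses revenue. All ties involve boundedly many low items, so the parameters that balance the seller's incentives can be computed in polynomial time.

The embedding has exponentially small errors. The usual linear program for an exponential-size circuit can amplify errors by a doubly exponential factor. Refereed games give a system that amplifies them only exponentially.

**Organization.** Section 2 recalls the standard linear program. Section 3 proves that cover programs are hard, and section 4 embeds them in lottery pricing. Section 5 derives the theorems.

## 2. Preliminaries

Let $q_i(\mathbf v)$ be the probability that valuation $\mathbf v$ receives item $i$, and let $u(\mathbf v)$ be its utility. Its payment is $\mathbf v\cdot\mathbf q(\mathbf v)-u(\mathbf v)$. The optimal revenue $\mathrm{OPT}(I)$ is the value of the *standard linear program* [CDO+22, section 2.1]. This program maximizes the expected payment subject to $u\ge0$, $\mathbf q\ge0$, $\sum_iq_i(\mathbf v)\le1$, and

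$$u(\mathbf v)-u(\mathbf w)\le(\mathbf v-\mathbf w)\cdot\mathbf q(\mathbf v)\qquad\text{for all valuations }\mathbf v,\mathbf w. \tag{2.1}$$

A *mechanism* is a feasible solution. Any menu gives a mechanism if each valuation is assigned a utility-maximizing lottery and has nonnegative utility. The program has size $2^{O(|I|)}$, so it can be solved in exponential time.

For a vector $y$ and a set $S$ we write $y(S)=\sum_{i\in S}y_i$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. An event of probability $p$ has *odds* $p/(1-p)$.

## 3. Hardness of cover programs

**Definition 3.1.** A *cover program* is given by a finite set $D$, an integer $m\ge1000$, integers $w_0$ and $(w_i)_{i\in D}$, nonnegative integers $(g_i,h_i)_{i\in D}$, and the cardinality of

$$H=\{S\subseteq D:\ |S|=m,\ w(S)=w_0\}.$$

These data must satisfy three conditions:

- (H1) $|S\setminus T|\ge2$ for distinct $S,T\in H$.
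- (H2) $h(S)=0$ for some $S\in H$.
- (H3) The $g_i$ take at most two nonzero values.

The variables are $s(S)\in[0,h(S)]$ and $y_S\in\mathbb R_{\ge0}^D$ for $S\in H$. The constraints are

$$y_S(T\setminus S)\ge s(T)-s(S)\qquad(S,T\in H).$$

The *cost* of a solution is $\sum_{S\in H}\big(y_S(D)-g(S)s(S)\big)$. We write $\mathrm{val}$ for the minimum cost.

**Proposition 3.2.** *Fix $L\in\mathrm{EXP}$. Let $X$ be either $\{0,1\}^n$ or a one-element subset of it. In time $\mathrm{poly}(n)$ one can compute a cover program, a number $c_0$, a set $J\subseteq D$, and, for any given $x\in X$, a set $S_x\in H$, such that:*

1. $\mathrm{val}=c_0-|L\cap X|$.
2. *Every solution of cost at most $\mathrm{val}+1/8$ has $y_{S_x}(J)\ge7/8$ if $x\in L$, and $y_{S_x}(J)\le1/8$ if $x\notin L$.*

### 3.1. A robust system of additions

We use the following theorem of Feige and Kilian [FK97]. Every $L\in\mathrm{EXP}$ has a polynomial-time referee with private coins who exchanges polynomially many messages with two players over separate private channels. If $x\in L$, the first player has a strategy that makes the referee accept with probability at least $2/3$ against every opponent. If $x\notin L$, the second player has a strategy that holds this probability to at most $1/3$.

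Let $V_1,V_2,V_3$ be disjoint copies of $\{0,1\}^\ell$, with union $V$. A *triple* is an element of $\prod_j(V_j\cup\{\bot\})$. We always set $s(\bot)=0$. For a set $\mathcal E$ of triples, put

$$\mathrm{viol}(s)=\sum_{(a,b,c)\in\mathcal E}|s(a)+s(b)-s(c)|.$$

**Lemma 3.3.** *There are $\ell=\mathrm{poly}(n)$, $K=2^{\mathrm{poly}(n)}$, a polynomial-time decidable set $\mathcal E$, and polynomial-time computable distinct targets $t_x\in V_3$ for $x\in X$, such that:*

1. *Some $s:V\to[0,1]$ has $\mathrm{viol}(s)=0$ and $s(t_x)=1$ for all $x\in L\cap X$.*
2. *Every $s\ge0$ has $s(t_x)\le K\cdot\mathrm{viol}(s)$ for all $x\in X\setminus L$.*

*Proof.* It suffices to treat one $x$, since we can take a disjoint union. We first ignore the partition of $V$, and prove part 2 with the largest violation in place of the sum.

Pad the game so that it uses $r$ coins and $r$ rounds. In each round, each player receives one bit and answers with one bit. A player's view is then a string $\pi$ of length at most $2r$. The strategies of the first player correspond to the nonnegative solutions with $p(\emptyset)=1$ of

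$$p(\pi0)=p(\pi1)=p(\pi)\quad(|\pi|\text{ even}),\qquad p(\pi0)+p(\pi1)=p(\pi)\quad(|\pi|\text{ odd}). \tag{3.1}$$

For a complete view $\pi'$ of the second player, let $W(\pi')$ be the sum of $p(\pi)$ over all pairs $(\pi,\text{coins})$ for which $(\pi,\pi')$ is an accepting transcript. For shorter views, let $W(\pi')$ be the sum of $W(\pi'0)$ and $W(\pi'1)$ if $|\pi'|$ is even, and their minimum if it is odd. Then $2^{-r}W(\emptyset)$ is the acceptance probability against a best response.

Our system has nonnegative variables and consists of:

- the equations (3.1), without a normalization of $p(\emptyset)$;
- the sums defining $W$, with long sums computed by binary trees of additions;
- the inequalities $W(\pi')\le W(\pi'0)$ and $W(\pi')\le W(\pi'1)$ in place of each minimum;
- a doubling chain $e_0=p(\emptyset)$, $e_{j+1}=e_j+e_j$, ending at the target $e_{5r}$;
- the inequality $e_{r-1}\le W(\emptyset)$.

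Slack variables turn the inequalities into additions. If $x\in L$, a winning strategy scaled by $2^{-5r}$ gives a solution in $[0,1]$ with target 1.

Suppose that $x\notin L$ and every equation is violated by at most $\eta$. Correcting $p$ from the root down gives an exact nonnegative solution of (3.1). It has the same root value and differs from $p$ by at most $2r\eta$ in each entry. Induction from the leaves now gives

$$W(\emptyset)\le2^rp(\emptyset)/3+2^{O(r)}\eta.$$

We also have $2^{r-1}p(\emptyset)\le W(\emptyset)+2^{O(r)}\eta$. So $p(\emptyset)$, and hence the target, is at most $2^{O(r)}\eta$.

Finally, give each variable $a$ three copies $a_j\in V_j$. Replace each equation $(a,b,c)$ by $(a_1,b_2,c_3)$, and add $(a_1,\bot,a_3)$ and $(\bot,a_2,a_3)$ for every $a$. The third copies violate each original equation by at most $\mathrm{viol}(s)$. ∎

### 3.2. Proof of Proposition 3.2

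**A list of terms.** A *term* is a triple $(a,b,c)$ with *value* $\max\{s(a)+s(b),s(c)\}$. Put $K'=2|X|K$. For every triple, list $K'$ copies of the following pair of terms:

- $(a,b,c)$ twice, if the triple is in $\mathcal E$;
- $(a,b,\bot)$ and $(\bot,\bot,c)$, otherwise.

For each variable that is not a target, add one term containing only that variable. Pad the list with $(\bot,\bot,\bot)$ to a length $2^d$, with entries computable from their indices in polynomial time.

Let $\Gamma=K'(2^\ell+1)^2+1$. Since $2\max\{a,b\}=a+b+|a-b|$, we have

$$\Psi(s):=(\text{sum of the values of all terms})-\Gamma\sum_{a\in V}s(a)=K'\,\mathrm{viol}(s)-\sum_{x\in X}s(t_x).$$

By Lemma 3.3, the minimum of $\Psi$ over $[0,1]^V$ is $-|L\cap X|$, and

$$\Psi(s)+|L\cap X|\ \ge\sum_{x\in L\cap X}(1-s(t_x))+\sum_{x\in X\setminus L}s(t_x). \tag{3.2}$$

**The family $H$.** A *letter* is an element $\lambda$ of $[3]\times[\ell]\times\{0,1\}$. The *word* of $a\in V_j$ is the set of letters $(j,i,i\text{th bit of }a)$ for $i\in[\ell]$. The word of $\bot$ is empty.

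Take a polynomial-size NAND circuit whose inputs are the index of a term and one *ground bit*. It has an output $\mathrm{out}_\lambda$ for each letter. If the ground bit is 0, the outputs mark the three words of the term. Otherwise all outputs are 1. We may assume that every input feeds a gate computing its negation.

The elements of $D$ are the 0/1 unknowns in the following equations.

- Four flags satisfy $\phi_0+\phi_1+\phi_2+\phi_3=1$.
- Each wire $e$ has a partner $\bar e$ with $e+\bar e=\phi_0$. This includes one auxiliary wire $e'$ for each gate.
- A gate with inputs $e_1,e_2$ and output $e$ satisfies $e_1+e_2+2e-e'=2\phi_0$.
- Each letter has unknowns $\mathsf r_\lambda,\mathsf r'_\lambda$. They satisfy $\mathsf r_\lambda=\mathrm{out}_\lambda+\mathsf r'_\lambda-\phi_0$ and $\mathsf r'_{(j,i,0)}+\mathsf r'_{(j,i,1)}=\phi_j+2\phi_0$.
- Two padding unknowns satisfy $\mathsf p_1=\phi_1+\phi_3$ and $\mathsf p_2=\phi_2+\phi_3$. Further padding unknowns are copies of individual flags.

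Identify a solution with its support. There is one solution with $\phi_0=1$ for each input of the circuit. It contains every $\mathsf r'_\lambda$ and has $\mathsf r=\mathrm{out}$. Call it a *ground set* if its ground bit is 1, and a *term set* otherwise. For $j\ge1$, there is one solution $T_a$ with $\phi_j=1$ for each $a\in V_j$. It contains no wires or partners, and both $\mathsf r$ and $\mathsf r'$ mark the word of $a$.

Choose positive numbers of copies of the four flags so that all solutions have the same size $m\ge1000$. Combine the equations into one equation $w(S)=w_0$ by treating them as digits in a sufficiently large base. Then $H$ is the set of solutions, and $|H|=2^{d+1}+3\cdot2^\ell$. Two distinct solutions differ in two wires, in both copies of a letter, or in a flag and its copy. This gives (H1).

Let $\Theta=6\ell+1$, and let $n'=2^d+3\cdot2^\ell$ be the number of non-ground sets. Put $(g_i,h_i)=(\Gamma-1,1)$ on $\phi_1,\phi_2,\phi_3$, put $(n',\Theta)$ on the ground wire, and put $(0,0)$ elsewhere. Conditions (H2) and (H3) hold, and $s$ must vanish on term sets. Write $s(a)=s(T_a)$.

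Let $J_j$ be the flag and padding elements of the sets $T_a$ with $a\in V_j$. Put $J=J_3$ and $c_0=-n'\Theta(2^d-1)$. Let $S_x$ be a term set for $(\bot,\bot,t_x)$.

**Lower bound on the cost.** Fix a ground set $G$. If $a\in V_j$ occurs in the term of $S$, then $T_a\setminus S=J_j$. Moreover $J_1\cap J_2=\emptyset$, and $G$ avoids all the $J_j$. Hence a term set $S$ has

$$y_S(D)\ge s(G)+y_S(J_1\cup J_2\cup J_3)\ge s(G)+(\text{value of its term}).$$

Also $y_{T_a}(D)\ge s(G)-s(a)$. Summing these bounds gives, for each $x\in X$,

$$\text{cost}\ge c_0+\Psi(s)+\big(y_{S_x}(J)-s(t_x)\big), \tag{3.3}$$

and the last bracket is nonnegative.

**Upper bound on the cost.** Given $s\in[0,1]^V$, put $s=\Theta$ and $y=0$ on ground sets. For every other $S$, spread $\Theta-s(S)$ evenly over the elements $\mathsf r_\lambda\notin S$. Each receives at least 1. This satisfies the constraint from $S$ to every ground set, and to every $T_a$ whose word is not marked by $\mathsf r$ in $S$. Constraints to term sets are trivial.

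The remaining nontrivial constraints go from a term set to the variables of its term $(a,b,c)$. Satisfy them by putting $s(a)$ on $\mathsf p_1$ and the rest of the term's value on $\mathsf p_2$. The cost is $c_0+\Psi(s)$. Together with (3.2) and (3.3), this proves both parts. ∎

## 4. Embedding a cover program

**Proposition 4.1.** *From a cover program one can compute in polynomial time instances $I^0,I^1\in\mathcal C$ whose items include $D$, a rational $q^*>0$, a unary integer $k$, and a valuation $\mathbf v_S$ for any given $S\in H$, such that:*

1. *From $\mathrm{OPT}(I^0)$ and $\mathrm{OPT}(I^1)$, each known to within $2^{-k}$, one can compute $\mathrm{val}$ to within $1/8$ in polynomial time.*
2. *For every $k$-accurate mechanism for $I^0$, the cover program has a solution $(s,\hat y)$ of cost at most $\mathrm{val}+1/8$ with*
$$\sum_{i\in D}\big|q_i(\mathbf v_S)/q^*-\hat y_{S,i}\big|\le1/8\qquad\text{for all }S\in H.$$

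We construct $I^\chi$ for both $\chi\in\{0,1\}$ at once. It represents the cover program with $g(S)$ replaced by $g_\chi(S)=g(S)-\chi g(D)$. Call the resulting minimum cost $\mathrm{val}_\chi$. Then $\mathrm{val}_0=\mathrm{val}\le0$ and $\mathrm{val}_1=0$. The second instance serves only to cancel an additive constant in the revenue.

### 4.1. Setting the weights

Enlarge $D$ until $|D|-m$ is a power of two and is at least 2048. Give the new elements $g_i=h_i=0$, and make their $w_i$ so large that $H$ is unchanged. For $S\subseteq D$ define

$$e(S)=2^{-b}\Big(w(S)-w_0-(w(D)-w_0)\frac{|S|-m}{|D|-m}\Big),$$

where $b$ is large enough that $|e(S)|\le1/400$ for all $S$. This function is affine, and we write it as $e(\emptyset)+\sum_{i\in S}e_i$. It vanishes at $D$ and on $H$. On every other $m$-set, $|e(S)|\ge2^{-b}$. Choose a power $\epsilon$ of $1/2$ with $\epsilon h(D)\le\min\{1/400,\,2^{-b-1}\}$.

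The set $N$ of *main items* has three parts. Each main item has two weights, $A_i$ and $B_i$.

- The *data items* are the elements of $D$. They have $A_i=1+e_i+\epsilon h_i$ and $B_i=2-e_i+\epsilon h_i$.
- There are $(|D|-m)/32$ *skew items*, with $A_i=40$ and $B_i=8$.
- For each number $w$ in the following set, there are 30 *gauge items* with $A_i=B_i=w$. Starting from $[8,16]$, run binary search for each of the dyadic numbers $16-A_i$ and $16-B_i$, $i\in D$. The set consists of 8, 16, every midpoint $w$ encountered, and $48-2w$ for each such midpoint.

There are polynomially many main items. For $S\subseteq N$, put $\bar A(S)=A(N\setminus S)$ and $\bar B(S)=B(N\setminus S)$. Define

$$z_1=A(N)-m+e(\emptyset),\qquad z_2=B(N)-88,\qquad z_A=z_2+184-A(N).$$

Since $e(D)=0$, we have $B(N)-A(N)=m+2e(\emptyset)$. It follows that $1000\le z_1\le z_2$ and $0\le z_A\le z_2-2$. Put

$$F_0=\max\{\bar A,\bar B\},\qquad F_1=\max\{z_1,\bar A,\bar B\},\qquad F_2=\max\{z_2,\bar A+z_A,\bar B\}.$$

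These will be the utilities offered by the three special lotteries when no switch, the first switch, or the second switch is high.

Let $\|S\|=|S\cap D|+40|S\setminus D|$. Call $S$ *heavy* if $\|S\|>m$. Call it *light* if $\|S\|\le m$ and $S\notin H$.

**Lemma 4.2.**

1. *If $S\in H$, then $F_0(S)=z_1-\epsilon h(S)$.*
2. *If $S$ is a light $m$-subset of $D$, then $F_0(S)-z_1\ge2^{-b-1}\ge\epsilon h(D)$.*
3. *Every $S$ has $\bar A(S)\le\max\{\bar B(S),z_1+0.01\}$.*
4. *If $S$ is light and is not an $m$-subset of $D$, then $F_0(S)=\bar B(S)\ge z_1+1.9$.*
5. *If $S$ properly contains an $m$-subset of $D$, then $F_0(S)\le z_1-0.9$.*

*Proof.* Let $S'=S\cap D$, $Q=S\setminus D$, and $r=m-|S'|$. Then

$$\bar A(S)-z_1=r-A(Q)-e(S')-\epsilon h(S'),\qquad \bar B(S)-z_1=2r-B(Q)+e(S')-\epsilon h(S').$$

Parts 1, 2, and 5 follow directly. If $\bar A(S)>z_1+0.01$, then $r\ge1$. Since $A(Q)\ge B(Q)$, this gives $\bar B(S)>\bar A(S)$, which proves part 3. In part 4 we have $r\ge\max\{1,40|Q|\}$ and $B(Q)\le32|Q|$. So $\bar B(S)\ge z_1+1.9$, and part 3 applies. ∎

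With $\tau_A=184$ and $\tau_B=88$, we can write

$$F_2(S)=z_2+\max\{0,\ \tau_A-A(S),\ \tau_B-B(S)\}.$$

Label the three entries $Z,A,B$. Let $(\theta_Z(S),\theta_A(S),\theta_B(S))$ be the uniform distribution on the entries attaining the maximum. Since $|S|-0.01\le A(S)\le\|S\|+0.01$ and $B(S)\ge|S|$,

$$\theta_A(S)=1\ \text{ if }\|S\|<96,\qquad\theta_Z(S)=1\ \text{ if }|S|\ge185. \tag{4.1}$$

For $t\in\{A,B\}$, a *$t$-tie* is a set $S$ with $|S|\le23$, $\theta_t(S)>0$, and $\theta_Z(S)>0$. We also use $t$ for the corresponding weight vector.

**Lemma 4.3.** *For each $t\in\{A,B\}$, the incidence vectors of the $t$-ties span $\mathbb R^N$.*

*Proof.* Suppose that $y(S)=0$ for all $t$-ties $S$. A *block* consists of 17 gauge items of weight 8 if $t=A$, and of five skew items if $t=B$. If $|X|\le6$ and $t(X)=48$, then the union of $X$ with a disjoint block is a $t$-tie.

Take $X$ to consist of six items of $t$-weight 8, and exchange one of them. This shows that $y$ is constant on the items of $t$-weight 8. The constant is zero, because the whole tie consists of such items. Therefore $y(X)=0$ whenever $|X|\le6$ and $t(X)=48$.

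Sets with weights $(16,8,8,8,8)$ show that $y$ vanishes on gauge items of weight 16. Let $w$ be the midpoint of two weights $w',w''$ already treated. Sets with weights $(w',w'',48-2w)$ show that $y$ vanishes at weight $48-2w$. Sets with weights $(w,w,48-2w)$ then show that any two of the 30 entries at weight $w$ sum to zero, so all of them vanish. By induction, $y$ vanishes on all gauge items.

For a data item $i$, use weights $(t_i,16,16,16-t_i)$. For a skew item when $t=A$, use $(40,8)$. Thus $y=0$. ∎

### 4.2. Setting the probabilities

We use a small parameter $\delta$, and later a large parameter $U$. From now on, $O(\cdot)$ hides a factor of at most $2^{\mathrm{poly}}$, where poly is a fixed polynomial in the bit size of the cover program. The factor does not depend on $\delta$, $U$, $\chi$, or the mechanism. For example, $2^{|N|}$, $|N|!$, $g(D)$, $h(D)$, and $1/\epsilon$ are all $O(1)$. We take $\delta=2^{-\mathrm{poly}}$ sufficiently small compared with all these factors.

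Let $\alpha=\delta^{41}$. Define nominal odds $\bar o_i=1/(\delta^{-1}-g_i)$ for data items and $\bar o_i=\delta^{40}$ for the other main items. By (H3), they take at most four values. Item $i$ will be low with odds $o_i$, where $|o_i-\bar o_i|\le\delta^{50}$. It is high with probability $p_i=1/(1+o_i)$. The probability that $S$ is the set of low main items is therefore

$$P(S)=\delta^{\|S\|}(1+O(\delta)).$$

For $t\in\{Z,A,B\}$ and $i\in N$, put

$$M^t=\sum_SP(S)\theta_t(S),\qquad M^t_i=\sum_{S\not\ni i}P(S)\theta_t(S),\qquad\alpha_i=\alpha(1+\bar o_i)M^A_i.$$

These numbers are computable in polynomial time. Indeed, by (4.1) only sets of size at most 184 contribute for $t=A,B$, and the case $t=Z$ follows by subtraction. Equation (4.1) also gives $\alpha_i=\alpha(1+O(\delta^{50}))$ and $M^Z\ge M^Z_i\ge\delta^{185}/2$.

**Lemma 4.4.** *One can choose the odds $o_i$ in polynomial time so that, for every $i\in N$,*

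$$c_i:=\tfrac12\big((1+2\alpha)M_i^A-M_i^B\big)=(\tfrac12+\alpha_i)p_i+O(\delta^m). \tag{4.2}$$

*Proof.* Put $a_i=M_i^A/p_i$, $b_i=M_i^B/p_i$, and $\eta_i=(1-a_i+b_i)/(2\alpha a_i)$. Regard these as functions on the box $|o_j-\bar o_j|\le\delta^{50}$. By (4.1), both $1-a_i$ and $b_i$ are $O(\delta^{96})$. Their partial derivatives are $O(\delta^{56})$, since all odds are at least $\delta^{40}/2$. Hence $\eta_i=O(\delta^{55})$, with partial derivatives $O(\delta^{15})$.

The map $o_i\mapsto(1+\bar o_i)/(1-\eta_i)-1$ thus contracts distances by a factor of at most $\delta$ and sends the box into its middle half. Iterate it $m$ times, rounding to multiples of $\delta^m$. The result is a fixed point up to error $O(\delta^m)$. At this point,

$$2\alpha_i=2\alpha a_i\frac{1+\bar o_i}{1+o_i}=2\alpha a_i(1-\eta_i)+O(\delta^m)=(1+2\alpha)a_i-b_i-1+O(\delta^m).$$

Multiplying by $p_i/2$ gives (4.2). ∎

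### 4.3. Setting the values

There are five items outside $N$: two *switches* named 1 and 2, a *filler* $f$, and two *keys* $k_A,k_B$. Define

$$\rho=\tfrac12\delta^m(|H|-\tfrac12),\qquad R_A=\delta^{-200},\qquad R_B=(1+2\alpha)R_A,\qquad R_Z=\rho z_1+\tfrac12M^Zz_2,$$

$$\sigma_i=\frac{M_i^A}{2R_A}\ \ (i\in N),\qquad\sigma_1=\frac{\rho}{R_Z},\qquad\sigma_2=\frac{M^Z}{2R_Z},\qquad\xi=\frac{M^A}{2R_A\sigma_2}.$$

Then $\sigma_1z_1+\sigma_2z_2=1$ and $\sigma_1/\sigma_2=O(\delta^{m-185})$. Hence $1/(2z_2)\le\sigma_2\le1/z_2$. The numbers $\sigma_1$, $\xi$, and $\sigma_i$ for $i\in N$ are all $O(\delta^{200})$. Next put

$$\nu=\alpha\big(m/\delta-\chi g(D)\big),\qquad\gamma_1=\tfrac12-\nu,\qquad\gamma_2=\tfrac12,$$

$$\beta_B=\frac{R_BU}{P(N)},\qquad\beta_A=\frac{R_AU^2}{P(N)},\qquad C=U^4,\qquad\alpha_1=\beta_A\sigma_1,\qquad\alpha_2=(1-\xi)\beta_A\sigma_2.$$

The instance $I^\chi$ has the following independent items.

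| Item | High value | Low value | Odds of being low |
|---|---|---|---|
| $i\in N$ | $C-\alpha_i/\sigma_i$ | high value $-\,1/\sigma_i$ | $o_i$ |
| switch $j\in\{1,2\}$ | $C-\alpha_j/\sigma_j$ | high value $-\,1/\sigma_j$ | $\alpha_j/\gamma_j$ |
| $f$ | $C$ | $0$ | $1/U$ |
| $k_A$ | $C-\beta_A$ | $0$ | $1/U$ |
| $k_B$ | $C-\beta_B$ | $0$ | $1/U$ |

We take $U=2^{\mathrm{poly}}$ sufficiently large after fixing $\delta$. In particular, all values are nonnegative, $(1-\xi)\beta_A\ge\beta_B$, and $UP(N)\ge R_Z+1$. All numbers have polynomial bit length.

For $i\in N$, the quantity $\alpha_i/\sigma_i=2\alpha R_A(1+\bar o_i)$ takes at most four values. Switch 1 and $k_A$ have the same high value. Thus there are at most eight distinct high values, and $I^\chi\in\mathcal C$.

### 4.4. Linear program relaxation

For $\omega\in\{0,1,2\}$ and $S\subseteq N$, define the valuation $\mathbf v(\omega,S)$ as follows. The filler and keys are high, and $S$ is the set of low main items. Switch $\omega$ is the only high switch, or both switches are low if $\omega=0$.

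Let $\Pi\ge1/2$ be the probability that the filler and keys are high and both switches are low. Then $\mathbf v(0,S)$ has probability $\Pi P(S)$. For $j=1,2$, the valuation $\mathbf v(j,S)$ has probability $\Pi P(S)\gamma_j/\alpha_j$.

A *bottom valuation* has all items low, except possibly the keys. We single out three: $\mathbf v^B$ has both keys high, $\mathbf v^A$ has only $k_A$ high, and $\mathbf v^Z$ has neither. Their probabilities are $\Pi P(N)$ times $U^{-1}$, $U^{-2}$, and $U^{-3}$, respectively.

The *loss* of a mechanism is $(C-\text{revenue})/\Pi$. Given a mechanism, define

$$u_\omega(S)=u(\mathbf v(\omega,S)),\qquad y_{S,i}=\frac{q_i(\mathbf v(0,S))}{\sigma_i}\ \ (i\in N),\qquad y^t_i=\frac{q_i(\mathbf v^t)}{\sigma_i}\ \ (i\in N\cup\{1,2\}).$$

Put $y^t_0=0$ and $\mathrm{gap}=1-\sum_{i\in N\cup\{1,2\}}\sigma_iy^Z_i\ge0$. Constraint (2.1) gives

$$u_0(S)\le u_\omega(S),\qquad u_\omega(S)\ge y^t(N\setminus S)+y^t_\omega, \tag{4.3}$$

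$$y_S(T\setminus S)\ge u_0(S)-u_0(T). \tag{4.4}$$

**Lemma 4.5.** *The loss is at least*

$$\begin{aligned}\Phi={}&\sum_SP(S)\Big(\nu u_0(S)+\gamma_1u_1(S)+\tfrac12u_2(S)+\sum_{i\in N}\alpha_iy_{S,i}\Big)\\&+R_A\Big(1-\sum_{i\in N}\sigma_iy^A_i-\xi\sigma_2y^A_2\Big)+R_B\Big(1-\sum_{i\in N}\sigma_iy^B_i\Big)+(R_Z+1)\,\mathrm{gap}.\end{aligned}$$

*Proof.* No value exceeds $C$, so the shortfall $C-\text{payment}$ is nonnegative at every valuation. At $\mathbf v(0,S)$ it is at least $u_0(S)+\sum_i\alpha_iy_{S,i}$. At $\mathbf v(j,S)$ it is at least $\alpha_jq_j/\sigma_j$, which is at least $\alpha_j(u_j(S)-u_0(S))$ by (2.1). Since $1-\gamma_1-\gamma_2=\nu$, these valuations give the first line.

At $\mathbf v^B$, every item outside $N$ is worth at most $C-\beta_B$. At $\mathbf v^A$, switch 2 is worth at most $C-(1-\xi)\beta_A$, and every other item outside $N$ is worth at most $C-\beta_A$. At $\mathbf v^Z$, the filler and keys are worth zero. These three valuations give the second line. ∎

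We now rewrite $\Phi$. Put $Y^t(S)=y^t(N\setminus S)+y^t_2$ for $t=Z,A$, and put $Y^B(S)=y^B(N\setminus S)$. Define

$$\mathrm{Pen}=\tfrac12\sum_SP(S)\sum_t\theta_t(S)\big(u_2(S)-Y^t(S)\big)+\sum_{i\in N}\big(\tfrac12M^Z_i-R_Z\sigma_i\big)y^Z_i+\mathrm{gap}.$$

Every summand is nonnegative, by (4.3) and the bound $\tfrac12M_i^Z-R_Z\sigma_i\ge\delta^{185}/5$.

Our parameters satisfy $R_A\sigma_i=M^A_i/2$, $R_A\xi\sigma_2=M^A/2$, $R_Z\sigma_2=M^Z/2$, and $R_Z\sigma_1=\rho$. Writing $R=R_A+R_B+R_Z$, we obtain the identity

$$\Phi=R+\mathrm{Pen}+\sum_SP(S)\Big(\nu u_0(S)+\gamma_1u_1(S)+\sum_i\alpha_iy_{S,i}\Big)-\sum_{i\in N}c_iy^B_i-\rho y^Z_1.$$

For light $S$ and $i\notin S$, apply $y_{S,i}\ge u_0(S)-u_0(S+i)$. Drop all other $y_{S,i}$ with $S\notin H$. The coefficient of $u_0(S)$ becomes

$$\kappa(S)=\nu P(S)+\mathbf 1[S\text{ light}]\,P(S)\sum_{i\in N\setminus S}\alpha_i-\sum_{i\in S:\ S-i\text{ light}}\alpha_iP(S-i),$$

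and we get

$$\Phi\ge R+\mathrm{Pen}+\sum_S\big(\kappa(S)u_0(S)+\gamma_1P(S)u_1(S)\big)+\sum_{S\in H}P(S)\sum_i\alpha_iy_{S,i}-\sum_{i\in N}c_iy^B_i-\rho y^Z_1. \tag{4.5}$$

Let $\mu(S)=\kappa(S)+\gamma_1P(S)$, and define

$$\Phi_0=R+\sum_S\mu(S)F_1(S)-\sum_{i\in N}c_iB_i-\rho z_1.$$

Since $\nu+\gamma_1=1/2$, neither $\mu$ nor $\Phi_0$ depends on $\chi$. We never need to compute $\Phi_0$.

**Lemma 4.6.**

1. *$|\kappa(S)|=O(\delta)P(S)$ for all $S$. In particular, $\mu(S)>0$.*
2. *If $S\in H$, then $\kappa(S)=\alpha\delta^m(g_\chi(S)+O(\delta))$.*
3. *If $S$ is heavy, then $\kappa(S)\le O(\alpha\delta^{m+1})$. If it also contains a member of $H$, then $|\kappa(S)|=O(\alpha\delta^{m+1})$.*
4. *$\sum_{S\not\ni i}\mu(S)=c_i+O(\delta^m)$ for all $i\in N$.*

*Proof.* Part 1 follows from $P(S-i)=P(S)/o_i$ and $\alpha_i/o_i=O(\delta)$. For part 2, every $S-i$ is light, and $\sum_{i\in S}\alpha_i/o_i=\alpha(m/\delta-g(S)+O(\delta))$.

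For the first claim of part 3, there are three cases.

- If $\|S\|\ge m+2$, then $\nu P(S)=O(\alpha\delta^{m+1})$.
- If $\|S\|=m+1$ and $S$ contains an item $i\notin D$, then $S-i$ is light. The term $\alpha_iP(S-i)$ exceeds $\nu P(S)$, so $\kappa(S)<0$.
- If $S\subseteq D$ and $|S|=m+1$, then $\nu P(S)=m\alpha\delta^m(1+O(\delta))$. By (H1), at most one $S-i$ belongs to $H$. So $m$ or $m+1$ terms of size $\alpha\delta^m(1+O(\delta))$ are subtracted.

For the second claim, suppose that $S\supsetneq T\in H$. If $S$ is $T$ plus one data item, exactly $m$ terms are subtracted in the third case. Otherwise $\|S\|\ge m+2$ and no $S-i$ is light, so $\kappa(S)=\nu P(S)$.

For part 4, the definition of $\kappa$ gives, for any function $\varphi$,

$$\sum_S\mu(S)\varphi(S)=\tfrac12\sum_SP(S)\varphi(S)+\sum_{S\text{ light}}P(S)\sum_{j\in N\setminus S}\alpha_j\big(\varphi(S)-\varphi(S+j)\big).$$

Take $\varphi(S)=\mathbf 1[i\notin S]$. The sets that are not light have total probability $O(\delta^m)$, so the right side is $(\frac12+\alpha_i)p_i+O(\delta^m)$. Now apply (4.2). ∎

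### 4.5. Characterization of near-optimal solutions

We measure the deviation from the intended lotteries by

$$\Delta=\sum_{i\in N}\big(|y^A_i-A_i|+|y^B_i-B_i|\big),\qquad\zeta=y^Z_1-z_1.$$

**Lemma 4.7.** $\Delta=O(\delta^{-920}\,\mathrm{Pen}+\delta|\zeta|)$.

*Proof.* Let $\eta=\delta^{-920}\,\mathrm{Pen}+\delta|\zeta|$. The last two parts of Pen show that $\mathrm{gap}=O(\eta)$ and $y^Z_i=O(\eta)$ for $i\in N$. Using $\sigma_1z_1+\sigma_2z_2=1$, we get $y^Z_2=z_2+O(\eta)$. So $Y^Z(S)=z_2+O(\eta)$ for all $S$.

If $|S|\le23$, then $P(S)\ge\delta^{920}/2$. The first part of Pen therefore gives

$$Y^t(S)=Y^{t'}(S)+O(\eta)\quad\text{whenever }|S|\le23\text{ and }\theta_t(S),\theta_{t'}(S)>0. \tag{4.6}$$

For $t\in\{A,B\}$, put $x_t=(Y^t(\emptyset)-z_2)/\tau_t$. Every $t$-tie has $t(S)=\tau_t$, so (4.6) gives $y^t(S)-x_t\,t(S)=O(\eta)$. By Lemma 4.3 and Cramer's rule for a 0/1 matrix, $y^t_i=x_tt_i+O(\eta)$ for all $i\in N$.

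It remains to determine the two scales. We have

$$z_2+88x_B=y^B(N)=x_B(z_2+88)+O(\eta),$$

so $x_B=1+O(\eta)$. A set $S$ of three skew items has $\tau_A-A(S)=\tau_B-B(S)=64$. Applying (4.6) to it gives $64x_A=64x_B+O(\eta)$. ∎

For $S\in H$, let $d(S)=u_0(S)-z_1$. Put $d^*=\max\{0,\max_{S\in H}d(S)\}$ and $E=\max\{|\zeta|,d^*\}$. By (4.3) and Lemma 4.2,

$$-\epsilon h(S)-\Delta\le d(S)\le E.$$

Let $s(S)$ be the point of $[0,h(S)]$ nearest to $-d(S)/\epsilon$. Then $|\epsilon s(S)+d(S)|\le E+\Delta$. For $i\in D$, put

$$\hat y_{S,i}=\big(y_{S,i}+2(E+\Delta)\big)/\epsilon.$$

By (4.4), $(s,\hat y)$ is feasible for the cover program. Write $\mathrm{cost}_\chi$ for its cost with $g_\chi$ in place of $g$.

**Lemma 4.8.** *If $\Phi\le\Phi_0+\alpha\epsilon\delta^m$, then $\hat y=O(1)$ and*

$$\Phi\ge\Phi_0+\alpha\epsilon\delta^m\big(\mathrm{cost}_\chi-O(\delta)\big)+\delta^m(E+\Delta)/10.$$

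*Proof.* Let $\psi(S)=y^B(N\setminus S)-\bar B(S)$, so that $|\psi(S)|\le\Delta$. By Lemma 4.6(4),

$$\sum_ic_i(y_i^B-B_i)=\sum_S\mu(S)\psi(S)+O(\delta^m\Delta).$$

Define $\mathrm{ex}(S)=\kappa(S)u_0(S)+\gamma_1P(S)u_1(S)-\mu(S)\big(F_1(S)+\psi(S)\big)$. Then (4.5) gives

$$\Phi-\Phi_0\ge\mathrm{Pen}+\sum_S\mathrm{ex}(S)-\rho\zeta+\sum_{S\in H}P(S)\sum_i\alpha_iy_{S,i}-O(\delta^m\Delta). \tag{4.7}$$

*Sets outside $H$.* Since $u_1\ge u_0$, we have $\kappa u_0+\gamma_1Pu_1\ge\mu u_0$. There are three cases.

- If $F_1(S)=\bar B(S)$, then $\mathrm{ex}(S)\ge0$ by (4.3).
- If $F_1(S)=\bar A(S)>\bar B(S)$, then $\|S\|\ge m$ by Lemma 4.2(4). Since $u_0(S)\ge\bar A(S)-\Delta$, we get $\mathrm{ex}(S)\ge-O(\delta^m\Delta)$.
- Otherwise $F_1(S)=z_1>F_0(S)$, and $S$ is heavy by Lemma 4.2. Put $\kappa^+=\max\{\kappa(S),0\}$. From $0\le u_0\le u_1$ and $u_1\ge z_1+\zeta$ we get $\kappa u_0+\gamma_1Pu_1\ge(\mu-\kappa^+)(z_1+\zeta)$. By Lemma 4.6(3), $\mathrm{ex}(S)\ge-O(\alpha\delta^{m+1}+\delta^{m+1}E+\delta^m\Delta)$.

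*Sets in $H$.* Here $F_1(S)=z_1$, so

$$\mathrm{ex}(S)=\kappa(S)d(S)+\gamma_1P(S)(u_1(S)-z_1)+O(\delta^m\Delta).$$

Every $S\in H$ has $u_1(S)-z_1\ge\zeta$. At least one has $u_1(S)-z_1\ge\max\{\zeta,d^*\}-\Delta$: take a maximizer of $d$ if $d^*>0$, and the set from (H2) otherwise. We have $\gamma_1P(S)=\frac12\delta^m(1+O(\delta))$ and $\max\{\zeta,d^*\}-\zeta/2\ge E/2$. The definition of $\rho$ therefore gives

$$\sum_{S\in H}\gamma_1P(S)(u_1(S)-z_1)-\rho\zeta\ \ge\ \delta^mE/4-O(\delta^{m+1}E+\delta^m\Delta).$$

By Lemma 4.6(2), each $S\in H$ also satisfies

$$\kappa(S)d(S)+P(S)\sum_i\alpha_iy_{S,i}\ge\alpha\epsilon\delta^m\big((1-O(\delta))\hat y_S(D)-g_\chi(S)s(S)-O(\delta)\big)-O(\alpha\delta^m)(E+\Delta).$$

*Summing.* Substitute these bounds into (4.7):

$$\Phi-\Phi_0\ge\mathrm{Pen}+\frac{\delta^mE}{5}-O(\delta^m\Delta)+\alpha\epsilon\delta^m\Big(\sum_{S\in H}\big((1-O(\delta))\hat y_S(D)-g_\chi(S)s(S)\big)-O(\delta)\Big).$$

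Since $m\ge1000$, Lemma 4.7 gives $\delta^m\Delta=O(\delta\,\mathrm{Pen}+\delta^{m+1}E)$. Hence the first three terms on the right sum to at least $\delta^m(E+\Delta)/10$. The hypothesis on $\Phi$ now forces $\hat y=O(1)$, and the claimed bound follows. ∎

### 4.6. Returning to the standard linear program

**Lemma 4.9.** *Some mechanism for $I^\chi$ has loss at most $\Phi_0+\alpha\epsilon\delta^m(\mathrm{val}_\chi+O(\delta))$.*

*Proof.* Take an optimal solution $(s,\hat y)$ of the cover program with $g_\chi$. We may assume that $\hat y_S$ vanishes on $S$ and has entries at most $h(D)$.

*Step 1: a solution of the relaxation.* For $S\subseteq N$, let $\bar s(S)$ be the largest $s(T)$ over members $T$ of $H$ contained in $S$. Put $\bar s(S)=0$ if there is no such member. Set

$$u_0=F_1-\epsilon\bar s,\qquad u_1=F_1,\qquad u_2=F_2.$$

By Lemma 4.2(1) and (5), $F_0\le u_0\le u_1\le u_2$. Each $u_\omega$ is nonincreasing in $S$, and it drops by at most 41 when one item is added.

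On the coordinates $(N,1,2)$, put $y^A=(A,0,z_A)$, $y^B=(B,0,0)$, and $y^Z=(0,z_1,z_2)$. Let $y_S$ vanish on $S$. For $i\in N\setminus S$, put

$$y_{S,i}=\begin{cases}\epsilon\hat y_{S,i}&\text{if }S\in H\ \ (\text{zero for }i\notin D),\\u_0(S)-u_0(S+i)&\text{if }S\text{ is light},\\41&\text{if }S\text{ is heavy}.\end{cases}$$

We check (4.4). By monotonicity we may assume $T\supseteq S$. The heavy case is immediate. If $S\in H$, then $u_0(S)-u_0(T)=\epsilon(s(T')-s(S))$ for some $T'\in H$ contained in $T$. The cover constraint for $(S,T')$ then suffices.

Let $S$ be light. We may assume $|T\setminus S|\ge2$. Put $G=u_0(S)-z_1=F_0(S)-z_1$, and note that $u_0(S)-u_0(T)\le G+\epsilon h(D)$.

- If $S$ is an $m$-subset of $D$, then Lemma 4.2(2) and (5) give $y_{S,i}\ge G\ge\epsilon h(D)$ for every $i\notin S$. Two elements of $T\setminus S$ suffice.
- Otherwise, Lemma 4.2(3) and (4) give $y_{S,i}\ge\min\{B_i,G-0.01\}\ge1$ for every $i\notin S$. If some $i\in T\setminus S$ has $y_{S,i}\ge G-0.01$, then it and one more element suffice. If none does, then $y_S(T\setminus S)\ge\bar B(S)-\bar B(T)\ge u_0(S)-u_0(T)$.

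For this solution $\mathrm{Pen}=0$. Inequality (4.5) is an equality except for the dropped terms of heavy sets, which total $O(\alpha\delta^{m+1})$. By Lemma 4.6(2) and (3),

$$\begin{aligned}\Phi&=\Phi_0-\epsilon\sum_S\kappa(S)\bar s(S)+\sum_{S\in H}P(S)\sum_i\alpha_iy_{S,i}+O(\alpha\delta^{m+1})\\&=\Phi_0+\alpha\epsilon\delta^m(\mathrm{val}_\chi+O(\delta)).\end{aligned}$$

*Step 2: the menu.* Offer the following lotteries.

- For $t\in\{Z,A,B\}$, lottery $\ell^t$ gives each $i\in N\cup\{1,2\}$ with probability $\sigma_iy^t_i$. For $t=A,B$, the remaining probability goes to $k_t$. For $t=Z$, nothing remains. The price leaves $\mathbf v^t$ with utility zero.
- Lottery $\ell(0,S)$ gives each $i\in N$ with probability $\sigma_iy_{S,i}$, and otherwise gives $f$.
- For $j=1,2$, lottery $\ell(j,S)$ gives each $i\in N\setminus S$ with probability $41\sigma_i$. It gives switch $j$ with probability $\sigma_j(u_j(S)-u_0(S))$, and otherwise gives $f$.
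- For $S\ne N$, lottery $\ell'(S)$ is $\ell(0,S)$ with $f$ replaced by one fixed item of $N\setminus S$.

Price $\ell(\omega,S)$ so that it leaves $\mathbf v(\omega,S)$ with utility $u_\omega(S)$. Price $\ell'(S)$ so that it leaves $\mathbf v(0,S)$ with utility $u_0(S)$.

These are valid lotteries. Except in $\ell^Z$, the remaining probability is in fact at least $1/z_2$. This holds because $\sigma_2\le1/z_2$, all other $\sigma_i$ are $O(\delta)$, and both $z_A$ and $u_2-u_0$ are at most $z_2-2$.

*Step 3: the buyer's choices.* At $\mathbf v(\omega,T)$, no lottery gives more than $u_\omega(T)$:

- Each $\ell^t$ gives at most $F_\omega(T)$.
- Lottery $\ell(0,S)$ gives $u_0(S)-y_S(T\setminus S)\le u_0(T)$, and $\ell'(S)$ gives no more.
- Lottery $\ell(j,S)$ gives $u_j(S)-41|T\setminus S|\le u_j(T)$ if $\omega=j$. Otherwise it gives $u_0(S)-41|T\setminus S|\le u_0(T)$.

Lowering the filler or a key cannot increase the utility of any lottery. We may therefore assign $\ell(\omega,T)$ to $\mathbf v(\omega,T)$ and to its variants with low keys. For $T\ne N$, we may assign $\ell'(T)$ to every variant of $\mathbf v(0,T)$ with the filler low.

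At a bottom valuation, each $\ell^t$ gives utility at most zero. Every other lottery gives negative utility. Indeed, its remaining probability lies on an item whose value has dropped by at least $\delta^{-200}$ from the valuation used to price it. So we may assign $\ell^B$ if $k_B$ is high, $\ell^A$ to $\mathbf v^A$, and $\ell^Z$ to $\mathbf v^Z$.

The valuations not yet assigned have both switches high, or have the filler low and a switch high. Assign each a best lottery. Its utility is nonnegative because $\ell^Z$ is available. This defines a mechanism.

*Step 4: the loss.* Let $O_\delta(\cdot)$ hide factors of size $2^{\mathrm{poly}}$ that may depend on $\delta$ but not on $U$. Every price is at least $C-O_\delta(U^2)$. The last group of valuations and $\mathbf v^Z$ have total probability $O_\delta(U^{-3})$. They contribute $O_\delta(1/U)$ to the loss.

The valuations assigned some $\ell'(T)$ have probability $O(1/U)$ and shortfall $O_\delta(1)$. The bottom valuation with only $k_B$ high has probability $O(U^{-2})$ and shortfall $O_\delta(U)$. These also contribute $O_\delta(1/U)$.

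At $\mathbf v(0,S)$, the shortfall equals the bound used in Lemma 4.5. At $\mathbf v(j,S)$, $\mathbf v^A$, and $\mathbf v^B$, it exceeds that bound by $O_\delta(1)$, and these valuations have probability $O_\delta(1/U)$. Finally, the variants with low keys multiply the contribution of $\mathbf v(\omega,S)$ by $(1+1/U)^2$.

Thus the loss is $\Phi+O_\delta(1/U)$. A sufficiently large $U=2^{\mathrm{poly}}$ completes the proof. ∎

*Proof of Proposition 4.1.* Lemmas 4.5, 4.8, and 4.9, together with $\mathrm{val}_\chi\le0$, show that the minimum loss in $I^\chi$ is

$$\Phi_0+\alpha\epsilon\delta^m(\mathrm{val}_\chi+O(\delta)).$$

Choose $k$ with $2^{-k}\le\alpha\epsilon\delta^{m+1}$. We know $C$ and the value of $\Pi$ for each instance, so approximate revenues give approximate losses. Their difference, divided by $\alpha\epsilon\delta^m$, is $\mathrm{val}+O(\delta)$. This proves part 1.

For a $k$-accurate mechanism for $I^0$, Lemma 4.8 gives $\mathrm{cost}_0\le\mathrm{val}+O(\delta)$ and $E+\Delta=O(\delta)$. Let $\mathbf v_S=\mathbf v(0,S)$ and $q^*=\epsilon\delta^{200}/2$. For $i\in D$ we have $\epsilon\sigma_i=q^*(1+O(\delta))$, and hence $q_i(\mathbf v_S)/q^*=\hat y_{S,i}+O(\delta)$. Dropping the coordinates added to $D$ in section 4.1 preserves feasibility and does not increase the cost. This proves part 2. ∎

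## 5. Hardness of optimal mechanism design

Fix $L\in\mathrm{EXP}$ and apply Propositions 3.2 and 4.1. Increase $k$ so that $2^{-k}\le q^*/20$. For every $k$-accurate mechanism for $I^0$ and every $x\in X$,

$$\sum_{i\in J}q_i(\mathbf v_{S_x})\ge\tfrac34q^*\ \text{ if }x\in L,\qquad\sum_{i\in J}q_i(\mathbf v_{S_x})\le\tfrac14q^*\ \text{ if }x\notin L. \tag{5.1}$$

*Proof of Theorem 1.1.* Membership in EXP follows from section 2. For hardness, take $X=\{x\}$. Binary search with threshold queries approximates $\mathrm{OPT}(I^0)$ and $\mathrm{OPT}(I^1)$ to within $2^{-k}$. This determines $\mathrm{val}=c_0-\mathbf 1[x\in L]$ to within $1/8$, and so decides whether $x\in L$.

By the time hierarchy theorem, we may choose $L\in\mathrm{EXP}$ that cannot be decided in time $O(2^n)$. Let its reduction run in time $O(n^a)$. An algorithm with exponent $c<1/a$ would decide $L$ in time $O(2^n)$, a contradiction. ∎

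*Proof of Theorem 1.2.* Again take $X=\{x\}$. By (5.1), one evaluation decides whether $x\in L$. Part 1 follows from the time hierarchy theorem as above.

A sampler outputs an item of $J$ with probability at least $0.7q^*$ if $x\in L$, and at most $0.3q^*$ otherwise. Consider the set of coin sequences for which it does so. Membership in this set is decidable in polynomial time, and the two bounds on its size differ by more than a factor of two. The set lower bound protocol of Goldwasser and Sipser [GS86] distinguishes such cases in AM. Hence $\mathrm{EXP}=\mathrm{AM}\subseteq\Pi_2^p$. ∎

*Proof of Theorem 1.3.* Let $L$ be EXP-complete and take $X=\{0,1\}^n$. Let $I_n$ and $k_n$ be the resulting $I^0$ and $k$. By (5.1), polynomial-size circuits for the allocation rules give polynomial-size circuits for $L$.

Conversely, fix a deterministic exponential-time solver for the standard linear program. Each bit of its allocation at a given valuation of $I_n$ is computable in exponential time. If $\mathrm{EXP}\subseteq\mathrm{P/poly}$, the polynomially many bits needed have polynomial-size circuits. ∎

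## 6. Conclusions

For a unit-demand buyer with independent two-point values, one common high value makes item pricing optimal [CDO+22]. Eight high values make optimal lottery pricing EXP-complete. So even in this restricted class, no characterization of optimal mechanisms can lead to a polynomial-time procedure for evaluating them.

We do not know the complexity for two to seven distinct high values. Our instances use exponentially large values and exponentially small probabilities. The results therefore also leave open whether the two-point case admits a fully polynomial-time approximation scheme.

## References

[CDO+22] X. Chen, I. Diakonikolas, A. Orfanou, D. Paparas, X. Sun, and M. Yannakakis, *On the complexity of optimal lottery pricing and randomized mechanisms for a unit-demand buyer*, SIAM J. Comput., 51 (2022), pp. 492–548.

[CDP+18] X. Chen, I. Diakonikolas, D. Paparas, X. Sun, and M. Yannakakis, *The complexity of optimal multidimensional pricing for a unit-demand buyer*, Games Econom. Behav., 110 (2018), pp. 139–164.

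[CDW21] Y. Cai, N. R. Devanur, and S. M. Weinberg, *A duality-based unified approach to Bayesian mechanism design*, SIAM J. Comput., 50 (2021).

[CMPY18] X. Chen, G. Matikas, D. Paparas, and M. Yannakakis, *On the complexity of simple and optimal deterministic mechanisms for an additive buyer*, Proceedings of SODA, 2018.

[CMS15] S. Chawla, D. L. Malec, and B. Sivan, *The power of randomness in Bayesian optimal mechanism design*, Games Econom. Behav., 91 (2015), pp. 297–317.

[DDT14] C. Daskalakis, A. Deckelbaum, and C. Tzamos, *The complexity of optimal mechanism design*, Proceedings of SODA, 2014, pp. 1302–1318.

[FK97] U. Feige and J. Kilian, *Making games short*, Proceedings of STOC, 1997, pp. 506–516.

[GS86] S. Goldwasser and M. Sipser, *Private coins versus public coins in interactive proof systems*, Proceedings of STOC, 1986, pp. 59–68.

[JL24] Y. Jin and P. Lu, *Benchmark-tight approximation ratio of simple mechanism for a unit-demand buyer*, Proceedings of FOCS, 2024; arXiv:2606.10169.

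[KM92] D. Koller and N. Megiddo, *The complexity of two-person zero-sum games in extensive form*, Games Econom. Behav., 4 (1992), pp. 528–552.

[KSM+19] P. Kothari, S. Singla, D. Mohan, A. Schvartzman, and S. M. Weinberg, *Approximation schemes for a unit-demand buyer with independent items via symmetries*, Proceedings of FOCS, 2019, pp. 220–232.

[LLW26] B. Liu, Z. Liu, and Z. Wang, *Optimal multi-item auctions with i.i.d. values*, arXiv:2610.11051, 2026.

[LSX26] T. Lin, Y. Shi, and H. Xie, *Computing near-optimal auctions with linear-size menus*, arXiv:2612.30903, 2026.

[Mye81] R. B. Myerson, *Optimal auction design*, Math. Oper. Res., 6 (1981), pp. 58–73.

[Tha04] J. Thanassoulis, *Haggling over substitutes*, J. Econom. Theory, 117 (2004), pp. 217–245.
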